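# Degeneracy in Candecomp/Parafac and Indscal for Arrays with Many Slices: A Parity Rule and the Rate of Divergence

Claude

*Autonomous unpublished manuscript*

We consider least squares fitting of the real Candecomp/Parafac (CP) model with $R$ components to $I\times J\times K$ arrays, where $m=(I-1)(J-1)+1\le R\le K$ and $R<IJ$. Apart from one family of exceptions, a generic array has an optimal solution if and only if the truncated singular value decomposition of its unfolding is itself an array of rank $R$. The exceptions are the cases in which $R=m$ and the numbers $m$ and $\binom{I+J-2}{I-1}$ have opposite parity. There, existence and nonexistence both have positive probability among the arrays that fail the criterion. In particular, a generic $8\times4\times3$ array of rank 9 has no best rank-8 approximation, which answers a question of Stegeman (2007). For $R>m$ and a generic array without an optimal solution, all $R$ components diverge and become proportional in the first two modes. If also $R=m+1$, the best fit with components of norm at most $\rho$ misses the infimum by an amount of exact order $\rho^{-2/\lfloor R/2\rfloor}$. We prove the corresponding results for Indscal as well.

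Key words: Candecomp, Parafac, Indscal, typical rank, degenerate solutions, Segre variety.

## 1. Introduction

The CP model (Carroll & Chang, 1970; Harshman, 1970) approximates the $K$ slices of a three-way array by linear combinations of $R$ common rank-1 matrices $a_rb_r^{\mathrm T}$. Indscal is the version for symmetric slices with $a_r=b_r$. All arrays are real, and the weights may have either sign.

We treat the two models together. For CP, let $V$ be the space of $I\times J$ matrices, with $2\le I\le J$. For Indscal, let $V$ be the space of symmetric $I\times I$ matrices, with $I\ge2$. We give $V$ the Frobenius inner product, put $N=\dim V$, and call the rank-1 matrices in $V$ *atoms*. Atoms are counted up to scale.

An array is identified with its unfolding, the $N\times K$ matrix $X$ whose columns are the slices written in an orthonormal basis of $V$. A *solution* with $R$ components is a decomposition

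$$Y=\sum_{r=1}^R p_rc_r^{\mathrm T},\qquad p_r\text{ a unit atom},\quad c_r\in\mathbb R^K. \tag{1.1}$$

Component $r$ has norm $\|c_r\|$. The *rank* of an array is the least number of components that represents it exactly in the model at hand. The rank of the unfolding is called the *matrix rank*. A rank value is *typical* if it occurs on a set of positive volume, and *generic* means outside a set of zero volume. The fitting problem is

$$\text{Minimize }\ \|X-Y\|^2\quad\text{subject to }\ \operatorname{rank}(Y)\le R. \tag{1.2}$$

We denote its infimum by $\phi(X)$.

Suppose this infimum is not attained, and take solutions whose objective values approach it. No subsequence can have bounded components, since a limit point would be optimal. The sum of the components stays bounded, so the two largest component norms tend to infinity. We call such a sequence *degenerate*. This explanation of degeneracy was proposed by Kruskal, Harshman, and Lundy (1989) and established by Krijnen, Dijkstra, and Stegeman (2008). We ask when it occurs and how fast the components grow.

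## 2. Degeneracy and Two-Valued Typical Ranks

De Silva and Lim (2008) showed that no $2\times2\times2$ array of rank 3 has a best rank-2 approximation. Stegeman (2006) studied $p\times p\times2$ arrays of rank $p+1$. Stegeman (2013) proved generic nonexistence for them under a conjectured second-order condition, and related existence for two-sliced arrays to the truncated singular value decomposition (SVD). Over the complex field, best approximations exist generically (Qi, Michałek, & Lim, 2020).

The closest earlier work is Stegeman (2007). It examines the six cases then known to have typical rank $\{R,R+1\}$, using a separate rank criterion for each size and restricting the approximating arrays to a dense subset. For $5\times3\times3$ and $8\times4\times3$ arrays, its Theorems 6.2 and 7.3 assume that no optimal boundary point has rank $R$. Simulations showed both outcomes for the first size. For the second size, the question was left open.

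Many more sizes with two typical ranks have since been found (Friedland, 2012; Sumi, Miyazaki, & Sakata, 2017; Breiding, Eggleston, & Rosana, 2024). To describe them, let $\Sigma$ be the complex projective variety of rank-1 matrices in $V\otimes\mathbb C$. Let $d$ be its dimension, $\delta$ its degree, and $m=N-d$. Then

$$\begin{array}{llll}
\text{CP:}&d=I+J-2,&m=(I-1)(J-1)+1,&\delta=\binom{I+J-2}{I-1},\\[2pt]
\text{Indscal:}&d=I-1,&m=\binom I2+1,&\delta=2^{I-1}.
\end{array}$$

Throughout the paper we assume

$$m\le R\le K,\qquad R<N. \tag{2.1}$$

To our knowledge, every size of unconstrained three-way array in the literature with typical rank $\{R,R+1\}$ satisfies (2.1) with $K=R$, after the modes are ordered.

Let $\tau(X)$ be the squared error of the SVD of $X$ truncated to $R$ terms. Clearly $\phi\ge\tau$. Put

$$\mathcal G=\{X:\phi(X)>\tau(X)\}.$$

For $K=R$, the open set $\mathcal G$ consists, up to zero volume, of the arrays of rank larger than $R$. For Indscal it is never empty, because no atom has trace zero. For CP with $R>m$, it is nonempty exactly when there is a nonsingular bilinear map $\mathbb R^I\times\mathbb R^J\to\mathbb R^{IJ-R}$, that is, one that vanishes only when an argument vanishes (see Sumi et al., 2017, and Lemma 4.1).

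We call a case *exceptional* if $R=m$ and $m-\delta$ is odd. For CP, this means that $R=m$, at least one of $I,J$ is odd, and $\delta$ is even. For Indscal, it means that $R=m$ and $I\equiv0$ or $1\pmod4$. Under (2.1) we prove the following.

- In every nonexceptional case, a generic $X\in\mathcal G$ has no optimal solution (Theorem 4.2).
- In every exceptional case, existence and nonexistence both occur on nonempty open subsets of $\mathcal G$ (Theorem 5.3).
- For $R>m$ and generic $X\in\mathcal G$, all $R$ components diverge together, according to a power law. We determine its exponent when $R=m+1$ and bound it otherwise (Theorem 6.3).

Table 1 gives examples. Its first five rows are Cases 1, 3, 4, 5, and 6 of Stegeman (2007), now without any restriction to a dense subset.

**Table 1.** Existence of an optimal solution for generic arrays of rank larger than $R=K$. The last column gives, when $R=m+1$, the order of the excess loss with components of norm at most $\rho$.

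| $I\times J\times K$ | Model | $m$ | $\delta$ | Optimal solution? | Excess loss |
|---|---|---|---|---|---|
| $2\times p\times p$ | CP | $p$ | $p$ | no | |
| $3\times3\times4$ | Indscal | 4 | 4 | no | |
| $3\times3\times5$ | Indscal | 4 | 4 | no | $\rho^{-1}$ |
| $3\times3\times5$ | CP | 5 | 6 | sometimes | |
| $3\times4\times8$ | CP | 7 | 10 | no | $\rho^{-1/2}$ |
| $3\times4\times7$ | CP | 7 | 10 | sometimes | |
| $3\times5\times9$ | CP | 9 | 15 | no | |
| $4\times4\times11$ | CP | 10 | 20 | no | $\rho^{-2/5}$ |
| $4\times4\times7$ | Indscal | 7 | 8 | sometimes | |

Several ingredients come from earlier work. We describe rank through linear sections of $\Sigma$, following Friedland (2012) and Breiding et al. (2024). The parity of the number of real points in a section, and its change in steps of two, are studied by Ranestad, Seigal, and Wang (2024). Subspaces without real points are studied by Pratt and Wang (2025). The rank-1 normal vectors used below are familiar from coisotropic hypersurfaces (see Kohn, 2021).

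Section 3 sets up the framework, Sections 4 to 6 prove the three theorems, and Section 7 discusses their scope.

## 3. Framework of Analysis

Let $\mathrm{Gr}$ be the Grassmannian of $R$-dimensional subspaces of $V$. Its dimension is $R\kappa$, where $\kappa=N-R$. Write $P_L$ for the orthogonal projector onto $L$, and put $f(L)=\|X-P_LX\|^2$. Let $\mathcal D\subset\mathrm{Gr}$ consist of the subspaces spanned by atoms, and let $\mathcal S$ be its closure.

Since the atoms span $V$, an array has rank at most $R$ exactly when its slices lie in a member of $\mathcal D$. Hence $\phi(X)$ is the optimal value of the problem

$$\text{Minimize }\ f(L)\quad\text{subject to }\ L\in\mathcal S. \tag{3.1}$$

This problem has a minimizer by compactness. Problem (1.2) has an optimal solution exactly when some minimizer of (3.1) lies in $\mathcal D$. The minimum of $f$ over all of $\mathrm{Gr}$ is $\tau(X)$.

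We use the following standard facts (Arbarello et al., 1985, p. 109; Harris, 1992, Lectures 17 and 18; Bochnak, Coste, & Roy, 1998).

**(F1)** A general hyperplane meets an irreducible complex curve that spans $\mathbb P^n$, $n\ge2$, in points any $n$ of which are linearly independent.

**(F2)** For $n\ge m$, the $n$-dimensional complex subspaces in a nonempty Zariski open set meet $\Sigma$ transversally and are spanned by the intersection. For $n>m$, the intersection is smooth and irreducible. For $n=m$, it consists of $\delta$ points, any $m$ of which are independent.

**(F3)** A nonempty open subset of the real points of a smooth irreducible variety defined over $\mathbb R$ is Zariski dense.

**(F4)** A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. A semialgebraic map is $C^2$ on each piece of a finite partition of its domain into manifolds.

A real subspace is *regular* if its complexification belongs to the open set in (F2). Let $\mathcal R$ be the set of regular members of $\mathrm{Gr}$.

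**Lemma 3.1.** *A subspace of dimension $n\ge m$ that contains $j$ independent atoms is a limit of regular subspaces that contain $j$ independent atoms. The set $\mathcal D\cap\mathcal R$ is open, and its closure is $\mathcal S$.*

Proof: Parametrize subspaces by a basis consisting of $j$ matrices $ab^{\mathrm T}$ (or $aa^{\mathrm T}$) and $n-j$ arbitrary elements of $V$. By (F2), the complex parameter values that give a member of the open set form a nonempty Zariski open subset of an affine space. Its real points are dense among all real parameter values. This proves the first claim, and $j=n=R$ gives the claim about the closure. Openness holds because transversal real intersection points persist under perturbation. □

For a linear map $\Phi:L\to L^\perp$, put $L_\Phi=\{v+\Phi v:v\in L\}$. We extend $\Phi$ by zero on $L^\perp$. Since $P_{L_\Phi}=P_L+\Phi+\Phi^{\mathrm T}+O(\|\Phi\|^2)$, we have

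$$f(L_\Phi)=f(L)-2\langle G(L),\Phi\rangle+O(\|\Phi\|^2),\qquad G(L)=P_{L^\perp}XX^{\mathrm T}P_L. \tag{3.2}$$

**Lemma 3.2.**

(i) *If $L$ minimizes $f$ among the members of $\mathrm{Gr}$ containing a subspace $U$, then $G(L)$ vanishes on $L\cap U^\perp$.*

(ii) *A local minimizer of $f$ on $\mathrm{Gr}$ is a global minimizer.*

Proof: For (i), apply (3.2) to the multiples of $\Phi=v\ell^{\mathrm T}$, where $v\in L^\perp$ and $\ell\in L\cap U^\perp$.

At a local minimizer we have $G(L)=0$, so $L$ and $L^\perp$ are spanned by eigenvectors of $XX^{\mathrm T}$. If an eigenvector in $L$ had a smaller eigenvalue than one in $L^\perp$, rotating the former towards the latter would decrease $f$. This proves (ii). □

**Lemma 3.3.** *Let $X$ be generic.*

(i) *$X\notin\mathcal G$ if and only if its truncated SVD is an array of rank $R$. That array is then an optimal solution of (1.2).*

(ii) *If $X\in\mathcal G$, then $G(L)\ne0$ for every minimizer $L$ of (3.1).*

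Proof: For $n\le R$, let $A_n$ be the set of $n$-dimensional subspaces contained in a member of $\mathcal D\cap\mathcal R$. Every $n$-dimensional subspace of a member of $\mathcal S$ lies in $\overline{A_n}$. By (F4), $\overline{A_n}\setminus A_n$ has measure zero in its Grassmannian.

A standard Gaussian $X$ almost surely has $\min(N,K)$ distinct positive singular values. By orthogonal invariance, the span of any specified $n$ of the corresponding left singular vectors is uniformly distributed. There are finitely many such spans. Thus, for generic $X$, any of them that lies in a member of $\mathcal S$ also lies in a member of $\mathcal D\cap\mathcal R$.

If $\phi(X)=\tau(X)$, the span of the first $R$ singular vectors belongs to $\mathcal S$, and hence to $\mathcal D$. The converse is immediate. This proves (i).

Now let $L$ minimize (3.1), with $G(L)=0$. Then $L=L'\oplus L''$, where $L'$ is one of the spans above and $L''\subset\ker X^{\mathrm T}$. Choose $L^*\in\mathcal D\cap\mathcal R$ containing $L'$. Since $f(L^*)\le f(L)$, the subspace $L^*$ is a minimizer in the interior of $\mathcal S$. Lemma 3.2(ii) gives $\phi(X)=\tau(X)$. This proves (ii). □

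Sections 5 and 6 require a local description of subspaces that touch the set of atoms. Put $k=R-m+1$. For a unit atom $p$, let $T_p$ be the $(d+1)$-dimensional tangent space to the cone of atoms. Let $\mathcal M$ be the $d$-dimensional manifold of atoms $q$ near $p$ with $\langle q,p\rangle=1$. The *corank* of a pair $(p,L)$ with $p\in L\in\mathrm{Gr}$ is $\dim(L+T_p)^\perp$.

Suppose the corank is 1, and let the unit vector $e$ span $(L+T_p)^\perp$. The condition $q\in L_\Phi$ consists of the $\kappa$ equations $P_{L^\perp}q=\Phi q$. The $\kappa-1$ equations orthogonal to $e$ have independent differentials on $\mathcal M$ at $q=p$, $\Phi=0$. Their solutions therefore have an analytic parametrization $q=\pi(t,\Phi)$, which is an immersion in $t\in\mathbb R^k$ and satisfies $\pi(0,0)=p$. The remaining equation is

$$g(t,\Phi):=\langle e,\pi(t,\Phi)-\Phi\pi(t,\Phi)\rangle=0.$$

The function $g(\cdot,0)$ has a critical point at 0. Let $Q$ be its Hessian. We call the pair *definite* if $Q$ is definite, and then choose the sign of $e$ to make $Q$ positive.

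**Lemma 3.4.** *For a definite pair, $\pi$ can be chosen so that, for small $\Phi$, the atoms of $L_\Phi$ in $\mathcal M$ are the points $\pi(t,\Phi)$ with $\|t\|^2=\Delta(\Phi)$. Here $\Delta$ is analytic and*

$$\Delta(\Phi)=\langle e,\Phi p\rangle+O(\|\Phi\|^2).$$

Proof: The analytic Morse lemma with parameters gives coordinates in which $g(t,\Phi)=\|t\|^2-\Delta(\Phi)$. Differentiate $\Delta(\Phi)=-g(0,\Phi)$ at 0, and use $e\perp T_p$. □

## 4. Fitting CP and Indscal in the Nonexceptional Cases

In these cases, fewer than $R$ atoms suffice to place a subspace in $\mathcal S$.

**Lemma 4.1.**

(i) *If $R>m$, then $\mathcal S$ consists of the members of $\mathrm{Gr}$ that contain an atom.*

(ii) *If $R=m$ and $m-\delta$ is even, then every member of $\mathrm{Gr}$ containing $R-1$ independent atoms lies in $\mathcal S$.*

Proof: The subspaces containing an atom form a closed set that includes $\mathcal D$. For $R>m$, a regular subspace containing an atom lies in $\mathcal D$ by (F2) and (F3). Lemma 3.1 now gives (i).

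For (ii), let $L$ be regular and contain at least $m-1$ atoms. The nonreal points among its $\delta$ intersection points with $\Sigma$ occur in conjugate pairs. The number of real points thus has the parity of $m$, so it is at least $m$. By (F2), $L\in\mathcal D$. Apply Lemma 3.1 again. □

**Theorem 4.2.** *Assume (2.1), let the case be nonexceptional, and let $X$ be generic.*

(I) *Problem (1.2) has an optimal solution if and only if the truncated SVD of $X$ is an array of rank $R$. In particular, if $K=R$ and $\operatorname{rank}(X)>R$, it has none.*

(II) *If $X\in\mathcal G$, every sequence of solutions approaching the infimum is degenerate. If also $R>m$, every minimizer of (3.1) contains exactly one atom.*

Proof: By Lemma 3.3(i), it suffices to consider $X\in\mathcal G$. Suppose a minimizer $L$ of (3.1) has a basis of atoms $p_1,\dots,p_R$. Let $U_r$ be the span of all of them except $p_r$. By Lemma 4.1, every member of $\mathrm{Gr}$ containing $U_r$ is feasible. Hence $G(L)$ vanishes on the line $L\cap U_r^\perp$, by Lemma 3.2(i).

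These $R$ lines are spanned by the vectors of the dual basis, so together they span $L$. Thus $G(L)=0$, contrary to Lemma 3.3(ii). This proves (I) and the first claim of (II).

Let $R>m$. A minimizer $L$ contains an atom, and the same argument shows that $G(L)$ vanishes on $L\cap p^\perp$ for every atom $p\in L$. Two nonproportional atoms would again force $G(L)=0$. □

For $8\times4\times3$ arrays, take $I=3$, $J=4$, and $K=R=8>m=7$. Theorem 4.2 shows that the assumption of Stegeman's (2007) Theorem 7.3 holds generically, and it removes the question mark from his Table 1.

## 5. Fitting CP and Indscal in the Exceptional Cases

Here $R=m$ and $m-\delta$ is odd. From the description in Section 2, $\delta$ is even, $m$ is odd, and $m\ge5$. We will find a smooth piece of the boundary of $\mathcal S$ that lies in $\mathcal D$, and a corner that does not.

There is an $m$-dimensional subspace without atoms. For Indscal, choose it among the matrices of trace zero. For CP, the evenness of $\delta$ means that the binary expansions of $I-1$ and $J-1$ have a 1 in a common position. A nonsingular bilinear map $\mathbb R^I\times\mathbb R^J\to\mathbb R^{I+J-2}$ then exists (see Sumi et al., 2017, Proposition 2.4). Viewed as a linear map on $V$, it has a kernel of dimension at least $m$ that contains no atom.

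Adjoin an atom to such a subspace and apply Lemma 3.1. Having no atoms is an open condition. We therefore obtain a regular $(m+1)$-dimensional subspace $W$ that contains an atom, and a linear form $\ell_0\in W^*$ that vanishes at no atom of $W$.

The section $\mathcal C$ of $\Sigma$ by $W$ is a smooth irreducible curve spanning $\mathbb P^m$. Its real locus $\Gamma$ is a nonempty finite union of circles. Dividing by $\ell_0$, we regard each $\ell\in W^*$ as a function on $\Gamma$.

**Lemma 5.1.** *Every effective divisor of degree at most 4 on $\mathcal C$ imposes independent conditions on linear forms.*

Proof: We give an elementary instance of a syzygy argument of Eisenbud, Green, Hulek, and Popescu (2005). If the claim fails, some divisor of degree 4 lies in a plane $\Pi\subset\mathbb P^m$. The set $\Pi\cap\Sigma=\Pi\cap\mathcal C$ is finite. Write the matrices of $\Pi$ as $M(x)$, linear in $x\in\mathbb C^3$.

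The $2\times2$ minors of $M(x)$ have no common factor, so their span contains coprime quadrics $q_1,q_2$. By Bézout's theorem, these cut out exactly the divisor. By Noether's theorem, every minor is a linear combination of them. Thus $\wedge^2M(x)=q_1(x)A_1+q_2(x)A_2$ with constant $A_i$. For all vectors $v,w$,

$$0=M(x)v\wedge M(x)v\wedge M(x)w=\sum_{i=1}^2q_i(x)\,M(x)v\wedge A_i(v\wedge w).$$

Coprime quadrics have no nontrivial relation with linear coefficients. Both coefficients therefore vanish, which gives

$$M(x)v\wedge Bv\wedge Bw=0\qquad\text{for every }B\in\Pi.$$

Choose $B$ of rank at least 2. If its rank is at least 3, then $M(x)v$ is a multiple of $Bv$ whenever $Bv\ne0$. By linearity, $M(x)$ is a multiple of $B$ for every $x$, which is impossible.

If $B$ has rank 2, the column space of every $M(x)$ lies in that of $B$. By transposition, the same holds for row spaces. Then $\Pi\cap\Sigma$ is defined by a single $2\times2$ determinant and is infinite, again a contradiction. □

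For $\ell\ne0$, let $z(\ell)$ be its number of zeros on $\Gamma$, counted with multiplicity. This number is even. Let $\nu(\ell)$ be $z(\ell)$ minus the number of distinct zeros. We say that $\ell$ has *type* $(j,n)$ if $z(\ell)=n$, exactly $j$ zeros are double, and the others are simple.

**Lemma 5.2.** *There is a form of type $(3,m+1)$. There is also a form of type $(1,m+1)$ whose $m$ distinct zeros are linearly independent.*

Proof: We first show that $\{\ell:\nu(\ell)\ge i\}$ has codimension at least $i$ for $i\le4$. Each member has distinct zeros $p_a$ of orders at least $\mu_a\ge2$, with $\sum(\mu_a-1)=i$. By semialgebraic choice and (F4), partition the set into manifolds on which the $\mu_a$ are constant and the $p_a$ vary differentiably. Differentiate the equations $\ell^{(n)}(p_a)=0$ for $n\le\mu_a-2$. Since $\ell^{(n+1)}(p_a)=0$ too, every tangent vector $\dot\ell$ satisfies $\dot\ell^{(n)}(p_a)=0$. These are $i$ independent conditions by Lemma 5.1.

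Next we prove the following claim. *If $j\le2$ and type $(j,n_1)$ occurs, then type $(j+1,n)$ occurs for every even $n$ with $n_1<n\le m+1$.*

Consider the tuples $(p_1,\dots,p_j,\ell)$ in which the marked points $p_a\in\Gamma$ are distinct and $\ell$ vanishes at least doubly at each. By Lemma 5.1, they form a vector bundle with fibres of dimension $m+1-2j\ge2$ and total dimension $m+1-j$. Take the connected component containing the given form. Remove the zero section and the closure of the set where $\nu\ge j+2$. The projection to $\ell$ is finite-to-one off the zero section, so the removed set has codimension at least 2. The remainder $\mathcal B$ is therefore connected and dense in the component. It contains the given form, since nearby tuples have the same type.

Fix a fibre and an arc of $\Gamma$ avoiding its marked points. No nonzero form vanishes on the arc. We can thus choose $m+1-2j$ points of the arc at which the values of a form in the fibre can be prescribed freely. Alternating values give $m-2j$ sign changes. Hence $z\ge m$ on a nonempty open subset of $\mathcal B$, and there $z\ge m+1$ by parity.

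By connectedness, some point of $\mathcal B$ has values $z<n$ and values $z\ge n$ in every neighbourhood. Its form $\ell$ has $\nu(\ell)\le j+1$. If $\nu(\ell)=j$, or if a marked zero is triple, then $z$ is locally constant on $\mathcal B$, because only simple zeros remain after the marked double zeros are divided out. So $\ell$ has one additional double zero. Nearby values of $z$ are then $z(\ell)$ or $z(\ell)-2$, which forces $z(\ell)=n$. This proves the claim.

The form $\ell_0$ has type $(0,0)$. The claim gives types $(1,2)$, $(2,4)$, and $(3,m+1)$ in succession. It also gives type $(1,m+1)$.

Let a form of the last type have the double zero $p$ and the simple zeros $q_1,\dots,q_{m-1}$. By Lemma 5.1, projection from the tangent line at $p$ maps $\mathcal C\setminus\{p\}$ injectively into $\mathbb P^{m-2}$. Apply (F1) to the image curve. After a small perturbation of $\ell$ that keeps its double zero, the tangent line and $q_1,\dots,q_{m-2}$ span $\ker\ell$.

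We may now perturb $p,q_1,\dots,q_{m-2}$ freely along $\Gamma$ without changing the type. By (F3), we can make them $m-1$ general points of $\mathcal C$. By (F1), they are then independent and their span contains no further point of $\mathcal C$. In particular, it does not contain $q_{m-1}$. □

**Theorem 5.3.** *Assume (2.1) and let the case be exceptional.*

(I) *On a nonempty open subset of $\mathcal G$, problem (1.2) has an optimal solution.*

(II) *On another nonempty open subset of $\mathcal G$, it has none, and every sequence of solutions approaching the infimum is degenerate.*

Proof: Take a form $\ell$ of type $(j,m+1)$ from Lemma 5.2, with $j=1$ or $3$, and put $L=\ker\ell$. At a simple zero, $L$ meets $\Sigma$ transversally. At a double zero $p_a$, the pair $(p_a,L)$ has corank 1, because $W$ meets $\Sigma$ transversally. Its normal vector $e_a$ restricts on $W$ to a nonzero multiple of $\ell$. The pair is thus definite, with $k=1$.

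Lemma 3.4 supplies functions $\Delta_1,\dots,\Delta_j$. Their gradients $e_ap_a^{\mathrm T}$ are independent by Lemma 5.1, so we can extend them to coordinates near $L$.

A subspace near $L$ has one atom near each simple zero. Near $p_a$ it has two, one, or no atoms, according as $\Delta_a$ is positive, zero, or negative. By compactness it has no others. If some $\Delta_a<0$, there are fewer than $m$ atoms. If all $\Delta_a>0$, there are $m+1$, and the subspace lies in $\mathcal D$ whenever it is regular. Hence, near $L$,

$$\mathcal S=\{\Delta_1\ge0,\dots,\Delta_j\ge0\}.$$

Let $\mathcal F$ be the set where all $\Delta_a$ vanish. For $j=1$, its members near $L$ have $m$ independent atoms and lie in $\mathcal D$. For $j=3$, they have only $m-2$ atoms and do not lie in $\mathcal D$. It remains to find an open subset of $\mathcal G$ on which the unique minimizer of (3.1) lies in $\mathcal F$.

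Since $K\ge R$, there is an $X_0$ with $X_0X_0^{\mathrm T}=P_L$. Its objective function vanishes only at $L$ and has a positive definite Hessian there. For all $X$ near $X_0$, the function $f$ is therefore strictly convex on a fixed small coordinate ball, and this ball contains all minimizers of (3.1). By the implicit function theorem, $f|_{\mathcal F}$ has a critical point $L(X)$ in the ball that depends continuously on $X$.

If all derivatives $\partial f/\partial\Delta_a$ are positive at $L(X)$, convexity shows that $L(X)$ is the unique minimizer of (3.1). It is not a critical point on $\mathrm{Gr}$, so $X\in\mathcal G$. This positivity condition is open in $X$. It holds for

$$X=X_0-t\sum_{a=1}^je_ap_a^{\mathrm T}X_0$$

with small $t>0$. Indeed, then $G(L)=-t\sum_a e_ap_a^{\mathrm T}$, and (3.2) gives $df=2t\sum_a d\Delta_a$ at $L$. □

## 6. The Form and Rate of the Degeneracy for $R>m$

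Let $R>m$, so that $k\ge2$. We may assume $I\ge3$, and hence $R\ge5$. Indeed, for Indscal with $I=2$ no such $R$ satisfies (2.1). For CP with $I=2$, every $L$ meets each space $\{ab^{\mathrm T}:b\in\mathbb R^J\}$, $a\ne0$, nontrivially, so $\mathcal G$ is empty.

Let $\mathcal A$ be the closure of the set of arrays of rank at most $R$. It consists of the arrays whose slices lie in a member of $\mathcal S$. Define the *excess loss* $\varepsilon(Y)=\|X-Y\|^2-\phi(X)$. Let $E(\rho)$ be the least excess loss of a solution (1.1) with all $\|c_r\|\le\rho$.

Below, $C$ denotes positive constants that may depend on $X$, and $\asymp$ means equality up to positive constant factors. A set of pairs of corank 1 is *thin* if it lies in a countable union of manifolds of dimension at most $R\kappa-2$.

**Lemma 6.1.** *Fix a thin set. For generic $X\in\mathcal G$, the following hold.*

(i) *There is a unique nearest point $\widetilde X\in\mathcal A$. It has matrix rank $R$, and its column space $L$ is the unique minimizer of (3.1). If $Y\in\mathcal A$ and $\varepsilon(Y)\le1$, then $\|Y-\widetilde X\|^2\le C\varepsilon(Y)$.*

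(ii) *Let $\pm p$ be the unit atoms of $L$. If $f(L')\le\phi(X)+\varepsilon$ with $\varepsilon$ small, every unit atom of $L'$ lies within $C\sqrt\varepsilon$ of $p$ or $-p$.*

(iii) *The pair $(p,L)$ is definite and lies outside the given thin set.*

Proof: We use generic smoothness of the distance function, as Friedland and Ottaviani (2014) do for uniqueness. By (F4), $\phi$ is $C^2$ near $X$. For any nearest point $\widetilde X$ we have $\phi(X+H)\le\|X+H-\widetilde X\|^2$, with equality at $H=0$. Hence $\nabla\phi(X)=2(X-\widetilde X)$, so $\widetilde X$ is unique. Comparing the Taylor expansion of $\phi$ with $\phi(X+H)\le\|X+H-Y\|^2$ gives, for small $H$,

$$2\langle H,Y-\widetilde X\rangle\le\varepsilon(Y)+C\|H\|^2.$$

Taking for $H$ a small fixed multiple of $Y-\widetilde X$ yields the inequality in (i).

If $\widetilde X$ had matrix rank below $R$, Lemma 4.1(i) would give $\widetilde X+qc^{\mathrm T}\in\mathcal A$ for all atoms $q$ and all $c$. The residual would be orthogonal to all these $qc^{\mathrm T}$, and so would be zero, contrary to $X\in\mathcal G$. Every minimizer $L$ satisfies $P_LX=\widetilde X$, and (i) follows.

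By Theorem 4.2, $L$ has only the unit atoms $\pm p$. Let $q\in L'$ be a unit atom, and let $L_q$ minimize $f$ among the subspaces containing $q$. The array $P_{L_q}X\in\mathcal A$ has excess loss at most $\varepsilon$. By (i), its column space is $L_q$ and lies within $C\sqrt\varepsilon$ of $L$. Hence $\|G(L_q)-G(L)\|\le C\sqrt\varepsilon$. By Lemma 3.2(i), $G(L_q)=v'q^{\mathrm T}$ and $G(L)=vp^{\mathrm T}$ for some vectors $v',v$. Lemma 3.3 gives $v\ne0$, and (ii) follows.

For (iii), move $p$ along a curve of atoms while keeping $L\cap p^\perp$ fixed. The resulting subspaces stay in $\mathcal S$, so (3.2) gives $v\perp T_p$. Thus $(p,L)$ has corank $j\ge1$.

Pairs of corank $j$ are obtained by choosing $p$, then the space $L+T_p$, and then $L$. They depend on

$$d+j(m-1-j)+(R-1)(\kappa-j)=R\kappa-j-(j-1)(k-1+j) \tag{6.1}$$

parameters. The vector $v\in(L+T_p)^\perp$ adds $j$ parameters. Given $(p,L,v)$ and the matrix $P_LX$ of rank $R$, the equation $G(L)=vp^{\mathrm T}$ imposes $R\kappa$ independent affine conditions on $P_{L^\perp}X$. So $X$ depends on $NK-R\kappa$ further parameters. The total is less than $NK$ if $j\ge2$, and also if $j=1$ and the pair lies in the thin set. These possibilities have zero volume.

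Finally, the atom $\pi(t,0)$ lies in $L_\Phi$ for $\Phi=g(t,0)ep^{\mathrm T}$. By (3.2) and (ii), $\|t\|^2\le C|g(t,0)|$ for small $t$. Hence $Q$ is definite. □

For a definite pair $(p,L)$ and $L'$ near $L$, let $Z(L')$ be the set of unit atoms of $L'$ near $p$. When it is nonempty, define its width

$$w(L')=\min_{\ell\in L',\ \|\ell\|=1}\ \max_{q\in Z(L')}|\langle\ell,q\rangle|.$$

We say the pair has *order* $s$ if $w(L')\asymp(\operatorname{diam}Z(L'))^s$ for all such $L'$ near $L$.

**Lemma 6.2.** *Outside a thin set, every definite pair has a positive integer order $s$, and*

$$\binom{s+k}{k}-\binom{s+k-2}{k}\ge R. \tag{6.2}$$

*If $R=m+1$, then $s=\lfloor R/2\rfloor$ outside a thin set.*

We prove this lemma after deriving its consequence.

**Theorem 6.3.** *Assume (2.1) and $R>m$, and let $X\in\mathcal G$ be generic.*

(I) *There is a unit atom $p$ such that every solution (1.1) with sufficiently small excess loss $\varepsilon$ satisfies, after sign changes,*

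$$\|p_r-p\|\le C\sqrt\varepsilon\quad\text{and}\quad\|c_r\|\ge\frac1{C\sqrt\varepsilon}\qquad\text{for all }r=1,\dots,R.$$

(II) *There is a positive integer $s$ satisfying (6.2), with $k=R-m+1$, such that $E(\rho)\asymp\rho^{-2/s}$ as $\rho\to\infty$. If $R=m+1$, then $s=\lfloor R/2\rfloor$.*

Proof: Apply Lemma 6.1 with the thin set of Lemma 6.2. A solution $Y$ with small excess loss is close to $\widetilde X$. Its atoms therefore form a basis of its column space $L'$, and

$$\|Y^{\mathrm T}\ell\|\ge\|\ell\|/C\qquad\text{for }\ell\in L'. \tag{6.3}$$

Since $f(L')\le\|X-Y\|^2$, Lemma 6.1(ii) gives the first inequality of (I). Let $\theta_1,\dots,\theta_R\in L'$ be the dual basis, so that $c_r=Y^{\mathrm T}\theta_r$. For $r'\ne r$,

$$1=\langle\theta_r,p_r-p_{r'}\rangle\le C\sqrt\varepsilon\,\|\theta_r\|.$$

Together with (6.3), this proves (I).

Let $s$ be the order of $(p,L)$. By Lemma 6.1(ii), $w(L')\le C\varepsilon^{s/2}$. Inserting a unit vector $\ell$ that attains $w(L')$ into (6.3) gives $1\le C\varepsilon^{s/2}\max_r\|c_r\|$. Hence $E(\rho)\ge\rho^{-2/s}/C$ for large $\rho$.

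For the reverse inequality, take $L'=L_\Phi$ with $\Phi=\eta^2ep^{\mathrm T}$ and small $\eta>0$. Then $f(L')\le\phi(X)+C\eta^2$. By Lemma 3.4, $Z(L')$ has diameter of order $\eta$, so $w(L')\asymp\eta^s$.

Following Auerbach's classical argument, choose a basis $p_1,\dots,p_R$ of $L'$ from $Z(L')$ with maximal volume. By Cramer's rule, its dual basis satisfies $|\langle\theta_r,q\rangle|\le1$ on $Z(L')$. Thus $\|\theta_r\|\le1/w(L')$. The solution

$$P_{L'}X=\sum_rp_r(X^{\mathrm T}\theta_r)^{\mathrm T}$$

has components of norm at most $C\eta^{-s}$ and excess loss at most $C\eta^2$. Choosing $\eta$ as a suitable multiple of $\rho^{-1/s}$ proves (II). □

The last assertion of Lemma 6.2 rests on the following fact. Let $R=m+1$ and $s_0=\lfloor R/2\rfloor$. Consider complex pairs of corank 1, meaning that $[p]\in\Sigma$, $p\in L$, and $L+T_p$ is a hyperplane. Let $(\mathcal O,\mathfrak m)$ be the local ring at $[p]$ of the scheme $\Sigma\cap\mathbb PL$. Its completion is $\mathbb C[[t_1,t_2]]/(g(\cdot,0))$.

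**Lemma 6.4.** *For a general complex pair of corank 1, the restriction map $L^*\to\mathcal O/\mathfrak m^{s_0+1}$ is injective. The real pairs for which this fails form a thin set.*

Proof: The choices leading to (6.1) show that the complex pairs form an irreducible variety of dimension $R\kappa-1$. On its open subset $Q\ne0$, the spaces $\mathcal O/\mathfrak m^{s_0+1}$ have constant dimension $2s_0+1$ and form a vector bundle. Injectivity is therefore a Zariski open condition there. It suffices to construct one pair with $Q\ne0$ for which the map is injective.

Let $p$ have a single 1, in position $(1,1)$. Split $V\otimes\mathbb C=T_p\oplus V_2$, where $V_2$ is the lower right block and has dimension $m-1$. Put

$$u(t)=(\exp\alpha_it)_{i<I},\qquad v(t)=(\exp\beta_jt)_{j<J},\qquad b(t)=u(t)v(t)^{\mathrm T}\in V_2,$$

where $J=I$ and $\beta=\alpha$ for Indscal. We choose the exponents so that the matrices

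$$b^{(n)}(0)=\big((\alpha_i+\beta_j)^n\big)\quad(0\le n\le m-3)\qquad\text{and}\qquad(\alpha_i\beta_j) \tag{6.4}$$

form a basis of $V_2$.

For CP, take the exponents general subject to $\alpha_1+\beta_2=\alpha_2+\beta_1$. Exactly two of the $m-1$ sums then coincide. By Vandermonde's determinant, the first $m-2$ matrices span the hyperplane on which the entries $(1,2)$ and $(2,1)$ agree. The last matrix lies outside it, because $\alpha_1\beta_2\ne\alpha_2\beta_1$. For Indscal with $I\ge4$, argue in the same way with $\alpha_1+\alpha_3=2\alpha_2$ and $\alpha_1\alpha_3\ne\alpha_2^2$. For Indscal with $I=3$, take $\alpha=(1,-1)$. The entries $(1,1),(1,2),(2,2)$ then give the independent vectors $(1,1,1)$, $(2,0,-2)$, and $(1,-1,1)$.

Put $s_1=s_0$ and $s_2=R-1-s_0$, so that $2\le s_2\le s_0$. Let $\zeta_1=0$, and let $\zeta_2=\zeta\ne0$ be small. The $m-2$ matrices $b^{(n)}(\zeta_i)$, with $0\le n\le s_i-2$ and $i=1,2$, together with

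$$b^*=(u(\zeta)-u(0))(v(\zeta)-v(0))^{\mathrm T},$$

also form a basis of $V_2$. To see this, replace the former by confluent divided differences and the latter by $b^*/\zeta^2$. As $\zeta\to0$, these converge to nonzero multiples of the matrices (6.4).

Consider the two curves of rank-1 matrices

$$\gamma_i(t)=\begin{pmatrix}1\\ t\,u(t+\zeta_i)\end{pmatrix}\begin{pmatrix}1\\ t\,v(t+\zeta_i)\end{pmatrix}^{\mathrm T}.$$

Let $L$ be spanned by $p$ and the Taylor coefficients of $\gamma_i$ of orders $1,\dots,s_i$, for $i=1,2$. The vectors $p,\gamma_1'(0),\gamma_2'(0)$ are independent elements of $T_p$, since $\alpha_1\ne\alpha_2$. The $V_2$-parts of the other coefficients are nonzero multiples of the $b^{(n)}(\zeta_i)$. Hence $\dim L=m+1$ and the corank is 1.

The linear form with kernel $L+T_p$ is nonzero on $b^*$. Up to a nonzero factor, this value is $Q$ evaluated on the direction $\gamma_2'(0)-\gamma_1'(0)$. Thus $Q\ne0$.

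The equations of $L$ vanish on $\gamma_i$ modulo $t^{s_i+1}$. Since $s_i\le s_0$, so does any linear form that is zero in $\mathcal O/\mathfrak m^{s_0+1}$. Such a form annihilates all the vectors spanning $L$. This proves injectivity. □

Proof of Lemma 6.2: Countably many of the neighbourhoods in Lemma 3.4 cover the definite pairs, so we work in one of them. Its definite pairs correspond to the points of the hypersurface $\Delta=0$, which we may take to be connected. For $\Delta(\Phi)=\eta^2$, we have $\operatorname{diam}Z(L_\Phi)\asymp\eta$.

For $\ell\in L$, put $\psi_\ell(t)=\langle\ell,\pi(t,\Phi)\rangle$. Then $w(L_\Phi)$ is comparable to the minimum, over unit $\ell\in L$, of the maximum of $|\psi_\ell|$ on the sphere $\|t\|=\eta$.

The mean of $\psi_\ell^2$ over this sphere is a quadratic form in $\ell$. It is analytic in $(\eta,\Phi)$ and even in $\eta$. Substituting $\eta^2=\Delta(\Phi)$ gives a matrix $B(\Phi)$ that is analytic near 0. If $L_\Phi$ is regular and $\Delta>0$, then $Z(L_\Phi)$ spans $L_\Phi$ by (F2) and (F3), so $B(\Phi)$ is positive definite.

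Consequently, neither $\det B$ nor the trace of the adjugate of $B$ vanishes identically. Write each as a power of $\Delta$ times an analytic factor that does not vanish identically on $\Delta=0$. Discard the thin set of points on this hypersurface where one of these factors vanishes. For $\Delta>0$, the quotient $\det B/\operatorname{tr}\operatorname{adj}B$ is within a factor $R$ of the least eigenvalue of $B$. Near each remaining point, this eigenvalue is thus of exact order $\Delta^s=\eta^{2s}$ for an integer $s$. Since $B$ has rank 1 on $\Delta=0$, we have $s\ge1$.

The maximum of $|\psi_\ell|$ is at least its root mean square, so $w\ge\eta^s/C$. For unit $\ell$, the function $\psi_\ell$ differs on the sphere from its Taylor polynomial of degree $s$ by $O(\eta^{s+1})$. For polynomials of degree at most $s$, the maximum and the root mean square on a sphere are comparable, uniformly in the radius. Taking $\ell$ to be an eigenvector for the least eigenvalue gives $w\le C\eta^s$. Hence the pair has order $s$.

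The left side of (6.2) is the dimension of the space of polynomials of degree at most $s$ restricted to a sphere in $\mathbb R^k$. If it were less than $R$, some unit $\ell$ would have a Taylor polynomial vanishing on the sphere. This would give $w=O(\eta^{s+1})$, a contradiction. So (6.2) holds.

Finally, let $R=m+1$, so that $k=2$. Then (6.2) reads $2s+1\ge R$, that is, $s\ge s_0$. Discard the thin set of Lemma 6.4, and centre the coordinates at the pair in question. For $\Phi=\eta^2ep^{\mathrm T}$, the equations orthogonal to $e$ do not depend on $\eta$. The atoms of $L_\Phi$ near $p$ are therefore the points $\pi(t,0)$ with $\|t\|=\eta$.

With $z=t_1+\mathrm it_2$, we have $g(t,0)=z\bar z$. Expand

$$\langle\ell,\pi(t,0)\rangle=\sum_{i,j}a_{ij}(\ell)z^i\bar z^j,\qquad a_{ji}=\overline{a_{ij}}.$$

By Lemma 6.4, the coefficients $a_{n0}(\ell)$ with $0\le n\le s_0$ vanish simultaneously only for $\ell=0$. For unit $\ell$, the $n$th Fourier coefficient on the circle $|z|=\eta$ is $\eta^n(a_{n0}(\ell)+O(\eta^2))$. One of these coefficients therefore has modulus at least $\eta^{s_0}/C$. Hence $w(L_\Phi)\ge\eta^{s_0}/C$, and $s\le s_0$. □

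## 7. Discussion

In the range (2.1), the numbers $R$, $m$, and $\delta$ decide whether nonexistence is generic on $\mathcal G$. In the nonexceptional cases, $R-1$ independent atoms already place a subspace in $\mathcal S$. Each atom of a basis can then be moved in any direction, which is incompatible with a nonzero gradient. In the exceptional cases, two of $R+1$ atoms can merge and leave a basis intact. The behaviour that Stegeman (2007) found for $5\times3\times3$ arrays is thus the first member of an infinite family.

The proof of Theorem 4.2 uses only the polynomial parametrization of the atoms and facts (F2) to (F4). It therefore also applies to $I_1\times\dots\times I_n\times K$ arrays under (2.1), with $N=\prod I_i$, $d=\sum(I_i-1)$, $m=N-d$, and $\delta=d!/\prod(I_i-1)!$.

Theorem 6.3 applies to every algorithm. For a generic $8\times4\times3$ array of rank 9, an eight-component fit within $\varepsilon$ of the infimum requires a component of norm of order at least $\varepsilon^{-2}$, and components of this order suffice.

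Our results concern the Frobenius norm and do not cover $R<m$. In particular, they do not include $p\times p\times2$ arrays with symmetric slices and $R=p>2$, which form Case 2 of Stegeman (2007). For $R=m$, we have not determined which groups of diverging components become proportional. For $R>m+1$, the exact value of the integer $s$ remains open.
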